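\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tM}{\mathsf{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An elementary proof of the implicit bias\\
of orthogonally decomposable linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Yun, Krishnan and Mobahi that gradient flow on an
orthogonally decomposable linear network of depth $L$ converges in direction
to a stationary point of an $\ell_{2/L}$ max-margin problem. Its known proof
imports directional convergence and alignment from the work of Ji and
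Telgarsky, which relies on o-minimal structures. We prove the full theorem
using one-variable calculus and the AM--GM inequality. For $L>2$, an
application of l'H\^opital's rule gives convergence and stationarity together.
For $L=2$, the same rule gives optimality, and the monotonicity of a weighted
geometric mean gives convergence. The proof covers complex decompositions and
non-unique solutions, and it uses no earlier result on neural networks.
\end{abstract}

\section{Introduction}
A linearly separable dataset has infinitely many separators, and the one found
by gradient flow depends on how the model is parametrized. For diagonal and
convolutional linear networks of depth $L$, the selected separator is governed
by an $\ell_{2/L}$ penalty \citep{gunasekar}. The main classification theorem
of \citet[Theorem~2]{yun} extends this to all orthogonally decomposable linear
tensor networks. It also proves two facts that had been assumed before: the
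loss tends to zero, and the classifier has a limit direction.

The existence of the limit direction is the expensive part. \citet{yun} obtain
it, along with the alignment of parameters and gradients, from Theorems~3.1
and~4.1 of \citet{ji}. That work develops Kurdyka--\L{}ojasiewicz inequalities
at infinity, and it covers the exponential loss through the o-minimality of
the real exponential field. Even with these results in hand, one must still
extract the KKT conditions, and depth two needs a further dynamical argument.

This paper is motivated by the observation that the hypotheses of the theorem
make such tools unnecessary. They force each growing coordinate to obey,
asymptotically, a scalar equation $s'=cs^{2-2/L}$, and solutions of these
equations can be compared directly.

\subsection{Summary of our contributions}
\begin{itemize}
\item We give a self-contained proof of \citet[Theorem~2]{yun} with no added
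hypotheses (Theorem~\ref{thm:main}). It uses no \L{}ojasiewicz-type
inequality, no alignment theorem, and no monotonicity of the normalized margin.
\item We show that the computation which identifies the limit direction also
proves that it exists when $L>2$. When $L=2$, one more differential inequality
is enough.
\item As a corollary, we recover the directional convergence of every layer,
and the convergence to top singular vectors at depth two
(Corollary~\ref{cor:layers}).
\end{itemize}

\section{Problem settings and related works}
We begin with notation. Let $[n]=\{1,\dots,n\}$. The superscripts $*$, $T$ and
$H$ stand for conjugate, transpose and conjugate transpose, and $\odot$ is the
entrywise product. On $\C^m$ and on $\C$ we use the real inner product
$\ip{a}{b}=\operatorname{Re}(a^Hb)$. Asymptotic notation refers to
$t\to\infty$, and $F\sim G$ means $F/G\to1$. A vector $a(t)$ \emph{converges in
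direction} if $a(t)/\|a(t)\|_2$ has a limit.

\subsection{Problem settings}
The data $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$, are separable: some
$z\in\R^d$ has $y_ix_i^Tz>0$ for all $i$. Let $X$ be the matrix with rows
$x_i^T$. A \emph{linear tensor network} of depth $L\ge2$ is given by a linear
map $\tM:\R^d\to\R^{k_1\times\dots\times k_L}$. Its parameters are
$\Theta=(v_1,\dots,v_L)$ with $v_l\in\R^{k_l}$, and its output is
\[
f(x;\Theta)=\sum_{j_1,\dots,j_L}[\tM(x)]_{j_1,\dots,j_L}
[v_1]_{j_1}\cdots[v_L]_{j_L}=x^T\beta(\Theta),
\]
which defines the linear coefficients $\beta(\Theta)\in\R^d$. Training follows
\[
\dot\Theta=-\nabla\cL(\Theta),\qquad
\cL(\Theta)=\sum_{i=1}^n e^{-y_if(x_i;\Theta)},\qquad
v_l(0)=\alpha\bar v_l,\quad\alpha>0.
\]
The residual vector $r\in\R^n$ has entries $r_i=-y_ie^{-y_if(x_i;\Theta)}$.

\subsection{Related works}
\textbf{Limit directions in separable classification.}
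\citet{gunasekar} identify the $\ell_{2/L}$ bias assuming that the loss
vanishes and that parameters and gradients converge in direction. For
homogeneous networks, \citet{lyu} show that subsequential limit directions are
KKT directions in parameter space, and \citet{ji} prove that the limit exists.
\citet{lawrence} apply the theorem of \citet{yun} to convolutions over abelian
groups. Mirror flow offers another view of real diagonal networks. There,
\citet{pesme} prove directional convergence when the max-margin solution is
unique, and \citet{jacobs} treat the hyperbolic entropy by reduction to
\citet{lyu}. We know of no earlier proof of Theorem~\ref{thm:main} that avoids
the results of \citet{ji}.

\textbf{Ideas used in our proof.}
The change of coordinates and the proof that the loss vanishes follow
\citet{yun}; a similar loss bound appears in \citet{moroshko}. The conservation
law behind them is the usual balancedness of layers \citep{arora18,du}.
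Rescaling time by the loss is standard (see \citealp{pesme}), as is comparing a
softmax average of the margins with their minimum \citep{lyu,ji}. Power-law
comparisons between coordinates occur in studies of incremental learning
\citep{arora19,gissin}. Our argument at depth two adapts a classical way of
proving convergence, in which the relative entropy to a cluster point is shown
to be monotone (see \citealp{alvarez}). We derive everything we need from these
ideas below.

\section{Implicit bias of gradient flow in separable classification}
In this section we state the theorem and explain the plan of its proof. The
complete argument is in Appendix~\ref{app:proof}.

\subsection{Limit directions of the linear coefficients}
The following class of networks was introduced by \citet{yun}. It contains
diagonal networks and convolutional networks with full-length filters.

\begin{assumption}\label{assm}
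There are $S\in\C^{m\times d}$ of rank $d$ and $U_l\in\C^{k_l\times m}$ with
$U_l^HU_l=I_m$, $l\in[L]$, such that
$\tM(x)=\sum_{j=1}^m[Sx]_j\,[U_1]_{\cdot,j}\otimes\dots\otimes[U_L]_{\cdot,j}$
for every $x\in\R^d$.
\end{assumption}

The associated max-margin problem is
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{\rho\in\C^m}\ \|\rho\|_{2/L}
\quad\text{subject to}\quad y_ix_i^TS^T\rho\ge1,\quad i\in[n].
\end{equation}
We use the same notion of stationarity as \citet{gunasekar} and \citet{yun}. A
feasible $\rho$ is \emph{stationary} if there are multipliers $\mu_i\ge0$, zero
on the inactive constraints, for which $\xi=S^*\sum_i\mu_iy_ix_i$ satisfies
\begin{equation}\label{eq:kkt}
\xi_j=\frac2L|\rho_j|^{2/L-1}\frac{\rho_j}{|\rho_j|}
\ \text{ whenever }\rho_j\ne0,
\qquad\text{and}\qquad \|\xi\|_\infty\le1\ \text{ if }L=2.
\end{equation}
Condition~\eqref{eq:kkt} says that $\xi$ is a local subgradient of
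$P(\rho)=\sum_j|\rho_j|^{2/L}$, in the sense that
$P(\rho+\delta)\ge P(\rho)+\ip{\xi}{\delta}+o(\|\delta\|_2)$ as $\delta\to0$.

\begin{theorem}[{\citealp[Theorem~2]{yun}}]\label{thm:main}
Let Assumption~\ref{assm} hold, and suppose that for some $\lambda>0$,
\[
|[U_l^T\bar v_l]_j|^2-|[U_L^T\bar v_L]_j|^2\ge\lambda
\qquad\text{for all } l\in[L-1],\ j\in[m].
\]
Then $\cL(\Theta(t))\to0$. Suppose further that $X^Tr(t)$ converges in
direction. Then there is a stationary point $\rho^\infty$
of~\eqref{eq:problem}, which is a global minimizer when $L=2$, such that
\[
\frac{\beta(\Theta(t))}{\|\beta(\Theta(t))\|_2}\longrightarrow
\frac{S^T\rho^\infty}{\|S^T\rho^\infty\|_2}.
\]
When $S$ is invertible, $z^\infty=S^T\rho^\infty$ is a stationary point of
\begin{equation}\label{eq:problemz}
\operatorname*{minimize}_{z\in\R^d}\ \|S^{-T}z\|_{2/L}
\quad\text{subject to}\quad y_ix_i^Tz\ge1,\quad i\in[n].
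\end{equation}
\end{theorem}

The proof writes $\beta=S^T\rho$ and measures the size of $\rho$ by the linear
function $R=\ip{u}{\rho}$, where $u$ points along the limit direction of the
negative gradient in $\rho$. With this normalization, feasibility and
complementary slackness follow from a single inequality. The coordinates of
$\rho$ that matter tend to infinity with the phases of $u$, and l'H\^opital's
rule shows that any two of them satisfy
\[
\frac{|\rho_j|^{2/L-1}}{|\rho_k|^{2/L-1}}\to\frac{|u_j|}{|u_k|}
\quad\text{if }L>2,\qquad\qquad
\frac{\log|\rho_j|}{\log|\rho_k|}\to\frac{|u_j|}{|u_k|}
\quad\text{if }L=2.
\]
The first relation is both the convergence statement and the stationarity
condition. The second shows that only coordinates with maximal $|u_j|$ survive,
which is $\ell_1$ optimality. It leaves open whether mass keeps moving among
those coordinates, and a monotone geometric mean rules this out.

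\begin{remark}[Hypotheses]
The assumption on $X^Tr$ belongs to the theorem as corrected by its authors,
who explain in their revised version that it was omitted in error from the
conference version. We keep it. Their standing assumption that $X$ has full
row rank is not needed.
\end{remark}

\subsection{Limit directions of the parameters}
The original proof starts from the directional convergence of the parameters.
Here it is a consequence, which we derive in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:layers}
Under all the hypotheses of Theorem~\ref{thm:main}, with $S$ not necessarily
invertible, every $v_l(t)$ converges in direction. If $L=2$, the limits form a
pair of top singular vectors of $\tM(\bar x)$, where $\bar x$ points along the
limit direction of $-X^Tr$.
\end{corollary}

\section{Conclusion}
This paper shows that the $\ell_{2/L}$ bias of orthogonally decomposable
networks, including the existence of the limit direction, follows from
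comparing scalar growth rates. The comparison depends on the directional
convergence of $X^Tr$, so it does not answer the question of \citet{yun}
whether that hypothesis can be dropped.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We write $F'=\dot F/\cL$. Since $\cL>0$, this changes neither the signs nor the
ratios of derivatives. Besides the $0/0$ form of l'H\^opital's rule, we use the
following form: if $G\to\infty$, $G'>0$ eventually, and $F'/G'\to\ell\in\C$,
then $F/G\to\ell$. The letters $c,C$ denote positive constants that do not
depend on $t$ and may change from line to line.

\subsection{Convergence of loss to zero}
The flow exists for all $t\ge0$, because $\dot\cL=-\|\dot\Theta\|_2^2$ and
Cauchy--Schwarz give $\|\Theta(t)-\Theta(0)\|_2^2\le t\,\cL(\Theta(0))$. Put
\[
\eta_l=U_l^Tv_l,\qquad \rho=\eta_1\odot\dots\odot\eta_L,\qquad a_i=y_iS^*x_i.
\]
By Assumption~\ref{assm}, $\beta=S^T\rho$, and the margins are the real numbers
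$q_i=y_if(x_i;\Theta)=a_i^H\rho$. Define
\[
g=\frac1\cL\sum_ie^{-q_i}a_i=-\frac{S^*X^Tr}{\cL}.
\]
This vector lies in the compact set $K=\operatorname{conv}\{a_1,\dots,a_n\}$.
We have $0\notin K$, since the data are separable and $S^*$ is injective.

The flow reads $v_l'=U_l\bigl(g^*\odot\bigodot_{k\ne l}\eta_k\bigr)$. As $v_l$
is real, we may conjugate this and then multiply by $U_l^T$, obtaining
$\eta_{lj}'=g_j\prod_{k\ne l}\eta_{kj}^*$. Hence
\begin{equation}\label{eq:flow}
(|\eta_{lj}|^2)'=2\ip{g_j}{\rho_j},\qquad
\rho_j'=w_jg_j,\qquad
w_j:=\sum_{l}\prod_{k\ne l}|\eta_{kj}|^2\ge L|\rho_j|^{2-2/L},
\end{equation}
where the inequality is AM--GM. By the first identity, the numbers
$|\eta_{1j}|^2,\dots,|\eta_{Lj}|^2$ have constant differences. Each therefore
stays within a constant of their geometric mean:
\begin{equation}\label{eq:balance}
|\eta_{lj}|^2=|\rho_j|^{2/L}+O(1).
\end{equation}
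The initial condition also gives $|\eta_{lj}|^2\ge\alpha^2\lambda$ for $l<L$ at
all times, so $w_j\ge(\alpha^2\lambda)^{L-1}$. Thus
\[
\frac{d}{dt}\frac1\cL=\ip{g}{\rho'}=\sum_jw_j|g_j|^2\ge c,
\]
and $\cL\to0$.

\subsection{Characterizing the limit direction}
Fix a sequence of times $t_p\to\infty$ along which $g$ converges. Write the
limit as $u=\sum_i\nu_ia_i\in K$, with $\nu$ a probability vector. By
hypothesis $g$ converges in direction, so as $t\to\infty$ through all times,
\[
g=bu+o(1),\qquad b:=\|g\|_2/\|u\|_2\in[c,C].
\]
Let $R=\ip{u}{\rho}$ and $q=\min_iq_i$. Then
\begin{equation}\label{eq:sandwich}
\ip{g}{\rho}-n\le q\le R.
\end{equation}
Indeed, $R$ is an average of the $q_i$, and $\cL\ge e^{-q}$ gives
$\ip{g}{\rho}-q\le\sum_i(q_i-q)e^{-(q_i-q)}\le n$. Since $\cL\to0$, both $q$
and $R$ tend to infinity.

\subsubsection{Growth of the coordinates}
Let $J=\{j:u_j\ne0\}$. For $j\in J$, put $e_j=u_j/|u_j|$ and
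$s_j=\ip{e_j}{\rho_j}$, so that $R=\sum_{j\in J}|u_j|s_j$.
By~\eqref{eq:flow},
\begin{equation}\label{eq:s}
s_j'=w_j\ip{e_j}{g_j}\sim b|u_j|w_j,\qquad \rho_j'/s_j'\to e_j
\qquad(j\in J).
\end{equation}

We first check that $R$ controls all of $\rho$. We have
$R\le C\max_{j\in J}|\rho_j|$, so \eqref{eq:flow} and~\eqref{eq:s} give, for
large $t$,
\[
R'\ge c\max_{j\in J}w_j\ge cR^{2-2/L},\qquad\text{and hence}\qquad
(R^{2/L})'\ge cR.
\]
On the other hand, $N:=\frac1L\sum_{l,j}|\eta_{lj}|^2$ satisfies
$N'=2\ip{g}{\rho}\le2(R+n)$ by~\eqref{eq:sandwich}. Thus $N'\le C(R^{2/L})'$
eventually, and $N=O(R^{2/L})$. Every $\eta_{lj}$ is therefore $O(R^{1/L})$, so
\[
\rho_j=O(R),\qquad w_j=O(R^{2-2/L})=O(R')\qquad(j\in[m]).
\]

Each $s_j$ is eventually increasing. Let $A=\{j\in J:s_j\to\infty\}$, which is
nonempty because $R\to\infty$. We claim that
\begin{equation}\label{eq:phase}
\rho_j/s_j\to e_j\quad(j\in A),\qquad\qquad \rho_j/R\to0\quad(j\notin A).
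\end{equation}
For $j\in A$, apply l'H\^opital's rule to~\eqref{eq:s}. For $j\notin J$, apply
it to $\rho_j'/R'=(w_j/R')g_j\to0$. For $j\in J\setminus A$, the function $s_j$
is bounded and $|\rho_j'|\le2s_j'$ eventually, so $\rho_j$ is bounded. This
proves~\eqref{eq:phase}. For $j\in A$, \eqref{eq:balance} now gives
$w_j\sim Ls_j^{2-2/L}$, so
\begin{equation}\label{eq:scalar}
s_j'\sim Lb|u_j|\,s_j^{2-2/L}\qquad(j\in A).
\end{equation}

\subsubsection{Feasibility and complementary slackness}
Since $\rho/R$ is bounded, we may assume that it converges along $(t_p)$. Call
the limit $\rho^\infty$. Then $\ip{u}{\rho^\infty}=1$, and the numbers
$a_i^H\rho^\infty$ are real. Dividing the first inequality
of~\eqref{eq:sandwich} by $R$ and passing to the limit along $(t_p)$, we get
\[
a_i^H\rho^\infty\ge1\ \text{ for all }i,\qquad\text{while}\qquad
\sum_i\nu_i(a_i^H\rho^\infty-1)=\ip{u}{\rho^\infty}-1=0.
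\]
So $\rho^\infty$ is feasible, and $\nu$ vanishes on its inactive constraints.
We next prove two statements:
\begin{itemize}
\item[(a)] some positive multiple $\xi$ of $u$ satisfies~\eqref{eq:kkt} at
$\rho^\infty$;
\item[(b)] $\rho/R\to\rho^\infty$ as $t\to\infty$ through all times.
\end{itemize}

\subsubsection{The $L>2$ case}
For $j\in A$, the function $s_j^{2/L-1}$ tends to zero, and
$(s_j^{2/L-1})'\sim-(L-2)b|u_j|$ by~\eqref{eq:scalar}. L'H\^opital's rule gives
\[
(s_j/s_k)^{2/L-1}\to|u_j|/|u_k|\qquad(j,k\in A).
\]
All the ratios $s_j/s_k$ thus have finite positive limits. Since
$R\sim\sum_{j\in A}|u_j|s_j$, so do the ratios $s_j/R$ for $j\in A$. Together
with~\eqref{eq:phase}, this proves (b). Moreover, $\rho^\infty$ has support
$A$, and on $A$ its phases are $e_j$ and $|\rho_j^\infty|^{2/L-1}$ is
proportional to $|u_j|$. This is (a).

\subsubsection{The $L=2$ case}
Now \eqref{eq:scalar} says that $(\log s_k)'\sim2b|u_k|$ for $k\in A$. This
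derivative is bounded, while $s_j'\ge c$ eventually for every $j\in J$. Hence
$\log s_k\le Cs_j+C$ for large $t$, and so $A=J$. L'H\^opital's rule gives
\[
\log s_j/\log s_k\to|u_j|/|u_k|\qquad(j,k\in J).
\]
Let $\kappa=\|u\|_\infty$ and $B=\{j:|u_j|=\kappa\}$. The last limit
and~\eqref{eq:phase} show that $\rho_j=o(R)$ for $j\notin B$. Therefore
$R\sim\kappa\sum_{j\in B}s_j\sim\kappa\|\rho\|_1$. Every cluster point of
$\rho/R$ consequently vanishes outside $B$ and has entries $\pi_je_j/\kappa$ on
$B$, for some probability vector $\pi$. In particular, $\xi=u/\kappa$
satisfies~\eqref{eq:kkt} at $\rho^\infty$, which is (a). Also
$\|\rho^\infty\|_1=1/\kappa$, while any feasible $\zeta$ has
$1\le\ip{u}{\zeta}\le\kappa\|\zeta\|_1$. So $\rho^\infty$ is a global
minimizer.

To prove (b), let $\pi$ be the probability vector of $\rho^\infty$, and define
for large $t$
\[
W=\kappa N+n,\qquad
\Phi=\prod_{j:\,\pi_j>0}\Bigl(\frac{\kappa s_j}{\pi_jW}\Bigr)^{\pi_j}.
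\]
At depth two $N=\frac12\sum_jw_j$, so \eqref{eq:flow} and~\eqref{eq:balance}
give $\|\rho\|_1\le N\le\|\rho\|_1+C$. Thus $W\sim R$, and
$W\ge R+n\ge\ip{g}{\rho}$ by~\eqref{eq:sandwich}. For $j\in B$ and large $t$,
we have $w_j\ge2|\rho_j|\ge2s_j>0$ and $\ip{e_j}{g_j}>0$. It follows that
\[
(\log\Phi)'
=\sum_{j\in B}\pi_j\frac{w_j}{s_j}\ip{e_j}{g_j}-\frac{2\kappa\ip{g}{\rho}}{W}
\ge2\kappa\ip{\rho^\infty}{g}-2\kappa\ge0,
\]
where the last step holds because $\rho^\infty$ is feasible and $g\in K$. So
$\Phi$ is eventually nondecreasing. It tends to $1$ along $(t_p)$, and hence
through all times.

Let $\tilde\pi$ be the probability vector of any cluster point of $\rho/R$.
Taking the limit of $\Phi$ along the corresponding times and applying weighted
AM--GM, we find
\[
1=\prod_{j:\,\pi_j>0}(\tilde\pi_j/\pi_j)^{\pi_j}
\le\sum_{j:\,\pi_j>0}\tilde\pi_j\le1.
\]
Equality forces all the ratios $\tilde\pi_j/\pi_j$ in the product to be $1$, so
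$\tilde\pi=\pi$. The bounded curve $\rho/R$ has only one cluster point, which
proves (b).

\subsubsection{Returning to the linear coefficients}
By (a), $\rho^\infty$ is stationary for~\eqref{eq:problem}, with $\mu$ a
positive multiple of $\nu$. By (b), $\beta/R\to z^\infty:=S^T\rho^\infty$. This
vector is real because $\beta$ is, and it is nonzero because
$y_ix_i^Tz^\infty\ge1$. Hence $\beta$ has the stated limit direction.

Finally, let $S$ be invertible. For $h\in\R^d$ we have
$\ip{\xi}{S^{-T}h}=\sum_i\mu_iy_ix_i^Th$. So $\sum_i\mu_iy_ix_i$ is a local
subgradient of $z\mapsto P(S^{-T}z)$ at $z^\infty$, and the same multipliers
show that $z^\infty$ is stationary for~\eqref{eq:problemz}. \qed

\section{Proof of Corollary~\ref{cor:layers}}\label{app:cor}
By \eqref{eq:balance} and (b), $|\eta_{lj}|/R^{1/L}\to|\rho_j^\infty|^{1/L}$,
and this limit is zero for $j\notin A$. Fix $j\in A$, and for large $t$ choose
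continuous arguments $\theta_l$ of the $\eta_{lj}$. They satisfy
$\theta_l'=\operatorname{Im}(g_j\rho_j^*)/|\eta_{lj}|^2$. Put
$\sigma=|\eta_{Lj}|^2$, which tends to infinity. The phases of $g_j$ and
$\rho_j$ both tend to $e_j$, so $\sigma'\sim2|g_j||\rho_j|$
by~\eqref{eq:flow}. Since $|\eta_{lj}|^2-\sigma$ is constant,
\[
|(\theta_l-\theta_L)'|\le C\sigma'/\sigma^2.
\]
Integrating shows that every $\theta_l-\theta_L$ converges. The sum
$\sum_l\theta_l$ is a continuous argument of $\rho_j$, so it converges
by~\eqref{eq:phase}. Hence each $\theta_l$ converges, and $\eta_l/R^{1/L}$ has
a limit $\hat\eta_l$.

The flow equation gives $v_l'=U_l^*\eta_l'$. Therefore
$v_l/R^{1/L}\to\hat v_l:=U_l^*\hat\eta_l$, and
$\|\hat v_l\|_2^2=P(\rho^\infty)>0$. This proves directional convergence.

For $L=2$ we may take $\bar x=\sum_i\nu_iy_ix_i$, so that $S\bar x=u^*$. The
matrix $\tM(\bar x)=U_1\operatorname{diag}(u^*)U_2^T$ has spectral norm
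$\kappa$, and
\[
\hat v_1^T\tM(\bar x)\hat v_2=u^H\rho^\infty=1=\kappa\|\rho^\infty\|_1
=\kappa\|\hat v_1\|_2\|\hat v_2\|_2.
\]
The normalized limits attain the spectral norm, so they are top singular
vectors. \qed

\end{document}
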